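# Deviance Information Criterion for Nonstationary Data: Bias and Uniform Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Yu and Zeng (2022) justify the deviance information criterion (DIC) as an asymptotically unbiased estimator of expected predictive loss for weakly dependent data, and leave the nonstationary case open. Under a domination condition, this paper finds the asymptotic bias of DIC for locally quadratic likelihoods whose information may remain random. If the model is correctly specified and its local mixtures are identifiable, the bias can be removed uniformly in the parameter by a correction whose bound grows arbitrarily slowly. The correction is obtained from a convex program. All conditions are verified for Gaussian vector autoregressions of fixed dimension and order, with zero initial values and no deterministic terms, on compact nonexplosive parameter sets. Roots on the unit circle may have any location and multiplicity. In this model DIC itself is asymptotically unbiased when $n(1-\rho)\to\infty$, where $\rho$ is the largest modulus of a root. Over the nonexplosive parameters near a unit root it is not uniformly asymptotically unbiased, and a correction bounded by $K_n$ can make it so if and only if $K_n\to\infty$.

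*Keywords:* AIC; DIC; Cointegration; Kullback-Leibler divergence; Model comparison; Unit root

*JEL:* C11, C22, C32, C52

## 1 Introduction

The deviance information criterion (DIC) of Spiegelhalter et al. (2002) is a standard tool for comparing models estimated by Markov chain Monte Carlo. Li, Wang, Yu and Zeng (2022, LWYZ hereafter) give it a frequentist foundation. Their Theorem 2.1 states that DIC is asymptotically unbiased for the expected Kullback-Leibler (KL) loss of the plug-in predictive density, up to a term common to all models. The theorem needs mixing data and $\sqrt n$-asymptotic normality. Their conclusion asks whether DIC can be justified for nonstationary data. The question matters because many economic time series have roots at or near unity.

Other work on DIC relaxes different conditions. Li et al. (2020) treat latent variables and misspecification, Watanabe (2010) studies singular models, and Xiao and Rabe-Hesketh (2026) propose a version that is invariant to reparameterization. For nonstationary autoregressions, Tsay (1984), Phillips (2008) and Tao and Yu (2020) obtain the selection probabilities of classical criteria. Kim (1998) and Eguchi and Masuda (2018) justify Schwarz-type criteria when the information is random.

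The closest earlier work is Hansen (2010, 2014). He shows that, with one root near unity, the risk of least squares depends on the local-to-unity parameter, and he studies Mallows selection and averaging in that setting. The inaccuracy of a classical penalty in that case is therefore not new. Since the local parameter cannot be estimated consistently, the right penalty cannot be obtained by plugging in an estimate. To our knowledge, it has not been known whether any slowly growing penalty is valid uniformly over stationary and nonstationary parameters.

The first contribution of this paper is a formula for the bias of DIC that needs neither mixing nor asymptotic normality. It assumes a locally quadratic likelihood and a domination condition. The conclusion of LWYZ is the special case of nonrandom information, provided the parameter space is convex and the uniform integrability needed to take expectations holds.

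The second and main contribution is a corrected criterion that is asymptotically unbiased uniformly in the parameter. It exists in correctly specified models that also satisfy an identifiability condition. We verify all conditions for Gaussian vector autoregressions (VARs) with zero initial values and no deterministic terms, on compact nonexplosive parameter sets. No knowledge of the cointegration rank, the order of integration or the seasonal frequencies is needed. The bound on the correction may diverge arbitrarily slowly, and we prove that near a unit root it must diverge.

Section 2 states the results. Section 3 evaluates the bias in two examples, and Section 4 concludes. The proofs are in the Appendix. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order and $\Rightarrow$ for convergence in distribution. The letter $C$ denotes a positive constant that may change from line to line. Statements about sequences, including uniform integrability, concern large $n$.

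## 2 Decision-theoretic Justification of DIC without Stationarity

### 2.1 The decision problem and DIC

Let $\mathbf y=(y_1,\dots,y_n)$ be the data and $\mathbf y_{rep}$ an independent replicate. A candidate model has log-likelihood $\ell_n(\theta)=\ln p(\mathbf y|\theta)$, $\theta\in\Theta\subset\mathbb R^P$, prior density $p(\theta)$ and posterior mean $\bar\theta_n$. With $D(\theta)=-2\ell_n(\theta)$,

$$P_D=E_{\theta|\mathbf y}D(\theta)-D(\bar\theta_n),\qquad \mathrm{DIC}=D(\bar\theta_n)+2P_D .$$

Up to a term that does not depend on the model, twice the expected KL divergence from the data generating process to the plug-in predictive density is

$$\mathrm{Risk}_n=E_{\mathbf y}E_{\mathbf y_{rep}}\left[-2\ln p(\mathbf y_{rep}|\bar\theta_n(\mathbf y))\right].$$

This is the target in LWYZ, and we keep it. Define the bias

$$b_n=\mathrm{Risk}_n-E_{\mathbf y}(\mathrm{DIC}).$$

The theorem of LWYZ says that $b_n\to0$.

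### 2.2 The bias of DIC

The data generating process may change with $n$. Let $\theta_n^p$ be the pseudo-true value and $N_n$ a nonrandom invertible matrix. For $h\in\mathcal H_n:=N_n(\Theta-\theta_n^p)$, put

$$\Lambda_n(h)=\ell_n(\theta_n^p+N_n^{-1}h)-\ell_n(\theta_n^p).$$

**Assumption 1:** $\Theta$ is convex, and $\theta_n^p$ stays in a compact subset $\Theta_0$ of its interior. Also $N_n^{-1}\to0$ and $E|\ell_n(\theta_n^p)|<\infty$. The prior density is bounded on $\Theta$, and is continuous and positive on a neighborhood of $\Theta_0$.

**Assumption 2:** There are random vectors $\Delta_n$ and random positive definite matrices $J_n$ with $E\Delta_n\to0$ and $EJ_n\to I$ such that, for each $R$,

$$\sup_{|h|\le R}\left|\Lambda_n(h)-h'\Delta_n+\tfrac12h'J_nh\right|=o_p(1).$$

**Assumption 3:** There are random variables $G_n,M_n\ge1$ such that $G_n^2M_n^3$ is uniformly integrable, $|\Delta_n|\le G_n$, $\max(\|J_n\|,\|J_n^{-1}\|)\le M_n$, and

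$$-G_n|h|-M_n|h|^2\le\Lambda_n(h)\le G_n|h|-|h|^2/M_n\qquad\text{for all }h\in\mathcal H_n .$$

**Remark 2.1** *Assumption 2 is a local quadratic condition of the kind used by Jeganathan (1995). The condition $EJ_n\to I$ normalizes by the expected information, and $J_n$ itself may stay random. Assumption 3 gives convergence of moments, in the manner of Ibragimov and Has'minskii (1981).*

**Lemma 2.1** *Under Assumptions 1-3, the posterior distribution of $h=N_n(\theta-\theta_n^p)$ satisfies $E_{\theta|\mathbf y}|h|^s\le C_s(G_nM_n)^s$ for each $s\ge1$. Moreover,*

$$\bar h_n:=E_{\theta|\mathbf y}h=J_n^{-1}\Delta_n+o_p(1),\qquad E_{\theta|\mathbf y}\Lambda_n(h)=\tfrac12(\Delta_n'J_n^{-1}\Delta_n-P)+o_p(1).$$

**Theorem 2.1** *Under Assumptions 1-3, $b_n=\beta_n+o(1)$, where*

$$\beta_n=E\left(\Delta_n'J_n^{-1}\Delta_n+\Delta_n'J_n^{-2}\Delta_n\right)-2P=O(1).$$

**Remark 2.2** *Consider the setting of LWYZ, with expected average Hessian $\mathbf H_n$ and score variance $\mathbf B_n$. Take $N_n=(-n\mathbf H_n)^{1/2}$, $\Delta_n=N_n^{-1}\nabla\ell_n(\theta_n^p)$ and $J_n=I$. Their conditions give Assumption 2 and $-C|h|^2\le E\Lambda_n(h)\le-|h|^2/C$. If $\Theta$ is convex, Assumption 3 holds with constant $M_n$ and*

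$$G_n=1+C\sup_\theta n^{-1/2}|\nabla\ell_n(\theta)-E\nabla\ell_n(\theta)|,$$

*provided $G_n^2$ is uniformly integrable. This proviso makes explicit the domination used in their proof. Then $\beta_n=2\,\mathrm{tr}(-\mathbf H_n^{-1}\mathbf B_n)-2P$, which tends to zero by their Assumption 9.*

**Remark 2.3** *Suppose $(\Delta_n,J_n)\Rightarrow(J^{1/2}Z,J)$, with $Z$ standard normal and independent of $J$. Then $b_n\to E\,\mathrm{tr}(J+J^{-1}-2I)\ge0$. In this mixed normal case DIC is asymptotically unbiased exactly when $J=I$ almost surely.*

### 2.3 A corrected DIC

Now let the data have law $\mathbb P_\theta$, with density $p(\mathbf y|\theta)$, for some $\theta\in\Theta_0$. The quantities $N_n,\Delta_n,J_n,G_n,M_n,b_n,\beta_n$ become functions of $\theta$. We suppose that Assumptions 1-3 hold along every sequence $\theta_n\in\Theta_0$, so that Theorem 2.1 holds uniformly on $\Theta_0$.

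The function $b_n$ is determined by the model and the prior. The best accuracy attainable with a correction bounded by $K$ is

$$\epsilon_n(K)=\min_{|\phi|\le K}\ \sup_{\theta\in\Theta_0}\left|E_\theta\phi(\mathbf y)-b_n(\theta)\right|.\tag{1}$$

This is a convex program, and weak-* compactness shows that the minimum is attained. Programs of this kind are solved numerically by Müller and Wang (2019) to obtain nearly unbiased estimators. Our aim is to show that the value of (1) tends to zero.

**Assumption 4:** Let $\theta_n\in\Theta_0$, with $n$ running through any subsequence along which $(\Delta_n,J_n)\Rightarrow(\Delta,J)$ under $\mathbb P_{\theta_n}$. Let $\mathcal H$ be the set of limits of convergent sequences $N_n(\theta_n)(\vartheta_n-\theta_n)$ with $\vartheta_n\in\Theta_0$. If $\nu$ is a signed Radon measure on $\mathcal H$ and, almost surely,

$$\int\exp\left(h'\Delta-\tfrac12h'Jh\right)\nu(dh)$$

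converges absolutely and equals zero, then $\nu=0$.

**Remark 2.4** *Assumption 4 says that mixtures are identifiable in each local limit experiment. When $J=I$ and $\Delta$ is standard normal, it follows from the uniqueness theorem for Laplace transforms.*

**Theorem 2.2** *Suppose Assumptions 1-3 hold along every sequence in $\Theta_0$ and Assumption 4 holds. Let $K_n\to\infty$, let $\phi_n$ attain $\epsilon_n(K_n)$, and put $\mathrm{DIC}^*=\mathrm{DIC}+\phi_n$. Then*

$$\sup_{\theta\in\Theta_0}\left|E_{\mathbf y}E_{\mathbf y_{rep}}\left[-2\ln p(\mathbf y_{rep}|\bar\theta_n(\mathbf y))\right]-E_{\mathbf y}(\mathrm{DIC}^*)\right|\to0.\tag{2}$$

### 2.4 Vector autoregressions

Consider the $k$-dimensional model

$$y_t=A_1y_{t-1}+\dots+A_qy_{t-q}+\Sigma^{1/2}\varepsilon_t,\qquad\varepsilon_t\overset{iid}{\sim}N(0,I_k),\qquad y_t=0\ \text{ for }t\le0,\tag{3}$$

with $k$ and $q$ fixed. The parameter is $\theta=(B,\Sigma)$, where $B=(A_1,\dots,A_q)$. Put $d=kq$ and $x_t=(y_{t-1}',\dots,y_{t-q}')'$. Then $x_{t+1}=Fx_t+\Xi\varepsilon_t$, where $F$ is the companion matrix and $\Xi=(\Sigma^{1/2},0,\dots,0)'$. Let $\rho(\theta)$ be the spectral radius of $F$.

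**Assumption 5:** $\Theta$ is compact and convex, $\Sigma$ is positive definite on $\Theta$, and the prior density is continuous and positive on $\Theta$. The set $\Theta_0$ is a compact subset of the interior of $\Theta$ on which $\rho(\theta)\le1$.

Only the true parameter must be nonexplosive. The prior may charge explosive values. Define

$$\Omega_m=\mathrm{Var}(x_{m+1})=\sum_{j<m}F^j\Xi\Xi'F^{j\prime},\qquad\Gamma_n=\sum_{m<n}\Omega_m,\qquad\tilde x_t=\Gamma_n^{-1/2}x_t,$$

$$U=\sum_{t=1}^n\varepsilon_t\tilde x_t',\qquad V=\sum_{t=1}^n\tilde x_t\tilde x_t',\qquad W=(2n)^{-1/2}\sum_{t=1}^n(\varepsilon_t\varepsilon_t'-I).$$

The local coordinate $h=(H,S)$, with $S$ symmetric and the Frobenius inner product, represents the parameter

$$\left(B+\Sigma^{1/2}H\Gamma_n^{-1/2},\ \Sigma^{1/2}Q\Sigma^{1/2}\right),\qquad Q=I+\sqrt{2/n}\,S .$$

This defines $N_n$.

**Lemma 2.2** *Let Assumption 5 hold and fix $\bar c\ge0$. Uniformly over $\theta\in\Theta$ with $\rho(\theta)\le1+\bar c/n$:*

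*(i) for each $\delta>0$, $\Omega_n\preceq C\Omega_m$ and $\Gamma_n\preceq C\Gamma_m$ whenever $\delta n\le m\le n$;*

*(ii) for each $s\ge1$, $E(|U|+|W|+\|V\|+\|V^{-1}\|)^s=O(1)$.*

*Moreover, Assumptions 1-3 hold along every sequence in $\Theta_0$, with $\Delta_n=(U,W)$, $h'J_nh=\mathrm{tr}(HVH')+|S|^2$ and*

$$\beta_n(\theta)=E\left\{\mathrm{tr}(UV^{-1}U')+|UV^{-1}|^2\right\}-2kd.\tag{4}$$

**Lemma 2.3** *In model (3), Assumption 5 implies Assumption 4.*

**Theorem 2.3** *Consider model (3) under Assumption 5.*

*(a) If $\theta_n\in\Theta_0$ and $n(1-\rho(\theta_n))\to\infty$, then $b_n(\theta_n)\to0$.*

*(b) For every positive sequence $K_n\to\infty$ there are statistics $\phi_n$ with $|\phi_n|\le K_n$ such that $\mathrm{DIC}^*=\mathrm{DIC}+\phi_n$ satisfies (2). They can be chosen so that $\mathbb P_\theta(\mathrm{DIC}^*=\mathrm{DIC})\to1$ at every $\theta\in\Theta_0$ with $\rho(\theta)<1$.*

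*(c) Suppose $\Theta_0$ contains all nonexplosive parameters in some neighborhood of a point with $\rho=1$. Then $\liminf_n\epsilon_n(K)>0$ for every fixed $K\ge0$. Hence DIC is not uniformly asymptotically unbiased on $\Theta_0$, and a correction bounded by $K_n$ can achieve (2) if and only if $K_n\to\infty$.*

**Remark 2.5** *Part (a) extends the justification of DIC to mildly integrated data. Part (b) covers stationary, local-to-unity, cointegrated, seasonally integrated and higher-order integrated processes with a single criterion. By part (c), changing the penalty $2P_D$ by a constant, or by a bounded function of unit root tests, cannot do this.*

**Remark 2.6** *The main step is Lemma 2.3. Its proof avoids a classification of the limit experiments. Perturbations of the innovations that return the state to zero reveal an exponential family inside each limit experiment. Its natural parameter plays the role of the inverse spectral density. That parameter determines a nonexplosive model, by the argument that gives uniqueness of outer spectral factors (Wiener and Masani, 1957).*

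## 3 Examples

Let $X_1,\dots,X_k$ be independent standard Brownian motions on $[0,1]$. We use the following known numerical values (see Gonzalo and Pitarakis, 1998, and Nabeya, 1999):

$$E\frac{(\int X_1dX_1)^2}{\int X_1^2}\approx1.14,\qquad E\left(\frac{\int X_1dX_1}{\int X_1^2}\right)^2\approx13.29,\qquad E\frac1{\int X_1^2}\approx5.56 .$$

They are not used in any proof.

### 3.1 The random walk

Let $k=q=1$ and $A_1=1$. Then $(U,V)\Rightarrow(\sqrt2\int X_1dX_1,\,2\int X_1^2)$. By (4) and Lemma 2.2(ii),

$$\lim_n b_n\approx1.14+13.29/2-2\approx5.78 .$$

DIC charges 2 for the autoregressive coefficient, while the correct charge is about 7.78. Estimating the coefficient instead of imposing the unit root raises the risk by about 6.64. It raises the expected DIC by only about 0.86.

### 3.2 A system with one stochastic trend

Let $q=1$, $\Sigma=I_k$ and $A_1=\mathrm{diag}(1,0,\dots,0)$, so that the cointegration rank is $k-1$. Then $V\Rightarrow\mathrm{diag}(2\int X_1^2,I_{k-1})$, and the first column of $U$ converges jointly to $(\sqrt2\int X_1dX_j)_{j\le k}$. The stationary regressors contribute nothing to the limit of (4). The first equation contributes 5.78. Each other equation is mixed normal and contributes $E(2\int X_1^2)^{-1}-1\approx1.78$. Hence

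$$\lim_n b_n\approx5.78+1.78(k-1).$$

## 4 Conclusion

The frequentist justification of DIC extends to Gaussian VARs whose roots approach the unit circle more slowly than $1/n$. It fails uniformly near a unit root. A correction with an arbitrarily slowly growing bound restores it on compact nonexplosive parameter sets, and no bounded correction can.

These results have limits. The correction has no closed form, and we obtain no rate for $\epsilon_n(K_n)$. Theorem 2.3(c) concerns uniform unbiasedness, and does not say that the bias is nonzero at every individual unit root parameter. We have not verified the assumptions for VARs with deterministic terms or non-Gaussian errors. Whether a uniformly valid correction can have bounded variance remains open.

## Appendix

### A.1 Proofs of Lemma 2.1 and Theorem 2.1

The posterior density of $h$ is proportional to $\pi_n(h)e^{\Lambda_n(h)}$, where $\pi_n(h)=p(\theta_n^p+N_n^{-1}h)/p(\theta_n^p)$. The function $\pi_n$ is uniformly bounded and tends to one uniformly on bounded sets.

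Integration over the unit ball bounds the normalizing constant below by $e^{-G_n-M_n}/C$. For $|h|\ge2G_nM_n$ we have $\Lambda_n(h)\le-|h|^2/(2M_n)$. So for $u^2\ge16+4P$,

$$\Pr(|h|>uG_nM_n\mid\mathbf y)\le Ce^{G_n+M_n}M_n^{P/2}e^{-u^2G_n^2M_n/4}\le Ce^{-u^2/8}.$$

This proves the moment bound.

Since $G_n$ and $M_n$ are tight, the integrals of $(1+|h|+|\Lambda_n|)e^{\Lambda_n}$ outside large balls are uniformly small in probability. Inside a ball we apply Assumption 2. The posterior means of $h$ and $\Lambda_n(h)$ therefore agree, up to $o_p(1)$, with the means of $h$ and $h'\Delta_n-\frac12h'J_nh$ under $N(J_n^{-1}\Delta_n,J_n^{-1})$. This proves Lemma 2.1.

Put $\bar\Lambda_n(h)=E\Lambda_n(h)$. Assumptions 2 and 3 give $\bar\Lambda_n(h)=-|h|^2/2+o(1)$ uniformly on bounded sets, and $|\bar\Lambda_n(h)|\le C(|h|+|h|^2)$ on $\mathcal H_n$. Convexity gives $\bar h_n\in\mathcal H_n$. By the definitions and the independence of the replicate,

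$$b_n=E\left[4E_{\theta|\mathbf y}\Lambda_n(h)-2\Lambda_n(\bar h_n)-2\bar\Lambda_n(\bar h_n)\right].$$

By Lemma 2.1, the bracket equals $\Delta_n'J_n^{-1}\Delta_n+|J_n^{-1}\Delta_n|^2-2P+o_p(1)$. The bracket and its leading term are both bounded in absolute value by $CG_n^2M_n^3$. Uniform integrability proves Theorem 2.1. ∎

### A.2 Proof of Theorem 2.2

By Theorem 2.1, $\sup_{\Theta_0}|b_n|\le\bar b$ for some constant $\bar b$ and all large $n$.

**Step 1: local continuity of the bias.** Let $\theta_n,\theta_{1n},\theta_{2n}\in\Theta_0$. Suppose $h_{jn}=N_n(\theta_n)(\theta_{jn}-\theta_n)$ is bounded for $j=1,2$, and $h_{1n}-h_{2n}\to0$. We claim that

$$b_n(\theta_{1n})-b_n(\theta_{2n})\to0.\tag{5}$$

Give the subscript $j$ to quantities computed at $\theta_{jn}$, and put $O_{jn}=N_n(\theta_{jn})N_n(\theta_n)^{-1}$. Then

$$\Lambda_n(h_{jn}+u)-\Lambda_n(h_{jn})=\Lambda_{jn}(O_{jn}u).\tag{6}$$

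For any event $A$ and any $K$,

$$\mathbb P_{\theta_n}(A)\le\mathbb P_{\theta_n}(\Lambda_n(h_{jn})<-K)+e^K\mathbb P_{\theta_{jn}}(A).$$

Hence $G_{jn}$ and $M_{jn}$ are tight under $\mathbb P_{\theta_n}$. Evaluate (6) at a sample point where $G_n,M_n,G_{jn},M_{jn}\le C$. For all unit vectors $u$, Assumption 3 gives $-C\le C|O_{jn}u|-|O_{jn}u|^2/C$. So $O_{jn}$ is bounded.

It follows that $N_n(\theta_{1n})(\theta_{2n}-\theta_{1n})\to0$. We may therefore assume $\theta_{1n}=\theta_n$ and $h_{2n}\to0$. Then $\Lambda_n(h_{2n})=o_p(1)$, so $\mathbb P_{\theta_n}$ and $\mathbb P_{\theta_{2n}}$ merge in total variation. Assumption 2 and (6) give

$$\Delta_n=O_{2n}'\Delta_{2n}+o_p(1),\qquad J_n=O_{2n}'J_{2n}O_{2n}+o_p(1).$$

Take a subsequence along which $O_{2n}\to O$ and $(\Delta_{2n},J_{2n})$ converges in distribution. The information matrices are uniformly integrable under their own laws, and their means tend to $I$. Hence $O'O=I$. The integrand in $\beta_n$ is uniformly integrable and invariant under orthogonal changes of coordinates. Theorem 2.1 now gives (5).

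**Step 2: duality.** The ball $\{|\phi|\le K\}$ is convex and weak-* compact, and $\phi\mapsto E_\theta\phi$ is weak-* continuous. By the minimax theorem (Sion, 1958),

$$\epsilon_n(K)=\sup_\mu\left\{\int b_n\,d\mu-K\int\Big|\int p(\mathbf y|\theta)\mu(d\theta)\Big|\,d\mathbf y\right\},$$

where $\mu$ ranges over finitely supported signed measures on $\Theta_0$ of total variation at most one.

Suppose $\epsilon_n(K_n)>\epsilon>0$ along a subsequence. Choose $\mu_n$ with objective above $\epsilon$, and scale it to total variation one. Write $\mu_n=s_n\varpi_n$, where $\varpi_n$ is a probability measure and $s_n=\pm1$. Let $\langle\cdot\rangle$ denote posterior expectation under the prior $\varpi_n$. If $\theta\sim\varpi_n$ and $\mathbf y\sim\mathbb P_\theta$, then

$$E|\langle s_n\rangle|\le\bar b/K_n\to0,\qquad E\langle b_ns_n\rangle>\epsilon .$$

**Step 3: choice of a center.** Draw $\vartheta$ from this posterior and put $h=N_n(\theta)(\vartheta-\theta)$. The pair $(\vartheta,\mathbf y)$ has the same law as $(\theta,\mathbf y)$. Assumption 3 at $\vartheta$ gives

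$$\ell_n(\theta)-\ell_n(\vartheta)\le G_n(\vartheta)^2M_n(\vartheta)/4=O_p(1).$$

Assumption 3 at $\theta$ then shows that $h$ is tight. So $\sup_nE\chi(|h|)<\infty$ for some nonnegative nondecreasing function $\chi$ that tends to infinity.

The set of $\theta$ with $E_\theta\langle b_ns_n\rangle\ge\epsilon/2$ has $\varpi_n$-measure at least $\epsilon/(2\bar b)$. By Markov's inequality it contains a point $\theta_n$ such that, under $\mathbb P_{\theta_n}$ and in the local coordinates at $\theta_n$,

$$E|\langle s_n\rangle|\to0,\qquad\lim_{R\to\infty}\sup_nE\langle1_{|h|>R}\rangle=0,\qquad E\langle b_ns_n\rangle\ge\epsilon/2.\tag{7}$$

**Step 4: passage to the limit.** Choose $R_0$ so that $\langle1_{|h|\le R_0}\rangle\ge1/2$ with probability at least $1/2$. Let $\nu_n$ be the image of $\varpi_n$ in local coordinates, scaled so that $\nu_n(|h|\le R_0)=1$. The posterior is $e^{\Lambda_n}\nu_n/Z_n$, where $Z_n=\int e^{\Lambda_n}d\nu_n$. For $R\ge R_0$,

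$$\nu_n(|h|\le R)\le\exp\Big(2\sup_{|h|\le R}|\Lambda_n|\Big)\Big/\langle1_{|h|\le R_0}\rangle .$$

The left side is nonrandom, so it is bounded in $n$. Together with (7), this shows that $Z_n$ and $1/Z_n$ are tight. It also shows that $\int_{|h|>R}e^{\Lambda_n}d\nu_n\to0$ in probability as $R\to\infty$, uniformly in large $n$.

Pass to a subsequence along which $\nu_n\to\bar\nu$ and $s_n\nu_n\to\nu$ vaguely, and $(\Delta_n,J_n)\Rightarrow(\Delta,J)$. Both limit measures are carried by $\mathcal H$, and $|\nu|\le\bar\nu$. Put $\mathcal L(h)=\exp(h'\Delta-\frac12h'Jh)$. For continuous $f$ with compact support, Assumption 2 gives

$$\int fe^{\Lambda_n}d\nu_n\Rightarrow\int f\mathcal L\,d\bar\nu,\qquad\int fe^{\Lambda_n}s_n\,d\nu_n\Rightarrow\int f\mathcal L\,d\nu.\tag{8}$$

The tail bound implies that $\int\mathcal L\,d\bar\nu<\infty$ almost surely and that $Z_n\langle s_n\rangle\Rightarrow\int\mathcal L\,d\nu$. By (7), this limit is zero. Assumption 4 gives $\nu=0$, and so (8) gives $\langle fs_n\rangle=o_p(1)$ for each such $f$.

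Fix $R$ and $\eta>0$. By (5), there is a finite continuous partition of unity on $\{|h|\le R\}$, with compact supports, such that for large $n$ the function $b_n$ varies by at most $\eta$ over the points of $\Theta_0$ in each support. Therefore

$$\limsup_nE|\langle b_ns_n\rangle|\le\eta+\bar b\sup_nE\langle1_{|h|>R}\rangle .$$

For small $\eta$ and large $R$ this contradicts (7). ∎

### A.3 Proof of Lemma 2.2

We use two standard facts about polynomials $Y$ of degree at most two in Gaussian variables (Janson, 1997, Chapters 5-6). Their $L^s$ norms, $1\le s<\infty$, are equivalent, with constants depending only on $s$. Also $E\exp\{\delta|Y|/(EY^2)^{1/2}\}\le2$ for a universal $\delta>0$.

The map from $(\varepsilon_1,\dots,\varepsilon_q)$ to $x_{q+1}$ is invertible. By compactness, $\Omega_q\succeq I/C$ on $\Theta$. Hence $\Gamma_n\succeq nI/C$ and $\|N_n^{-1}\|\le Cn^{-1/2}$.

*(i)* Fix a vector $v$ and an integer $L\ge1$. Put $\psi_j=v'F^j\Xi$ and $s_i^2=\sum_{iL\le j<(i+1)L}|\psi_j|^2$. Apply the Cayley-Hamilton theorem to $F^L$, whose eigenvalues have modulus at most $\rho^L$. This gives

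$$s_{i+d}\le\{(1+\rho^L)^d-1\}\max(s_i,\dots,s_{i+d-1}).\tag{9}$$

Take $L=\lfloor m/d\rfloor$. Then $\rho^L\le e^{\bar c}$ and $n/L$ is bounded, so

$$v'\Omega_nv\le C\max_{i<d}s_i^2\le Cv'\Omega_mv .$$

Consequently $\Gamma_n\preceq n\Omega_n\preceq Cn\Omega_{\lfloor m/2\rfloor}\preceq C\Gamma_m$.

*(ii)* We have $E|U|^2=kd$, $E|W|^2=k(k+1)/2$ and $EV=I$. This bounds all moments of $U$, $W$ and $V$.

For $V^{-1}$ we use a block small-ball argument, as in Simchowitz et al. (2018); see Chan and Ing (2011) for related moment bounds. Fix an integer $r$ and a unit vector $u$, and take $r$ consecutive blocks of length $m=\lfloor n/r\rfloor$. Given the innovations before a block, the variables $u'\tilde x_t$ in that block are jointly Gaussian. By (i), their covariance matrix has trace at least $1/C$. A Gaussian vector $\zeta$ with any mean satisfies

$$Ee^{-s|\zeta|^2}\le(1+2s\,\mathrm{tr}\,\mathrm{Var}\,\zeta)^{-1/2},\qquad s>0.$$

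Successive conditioning gives $Ee^{-su'Vu}\le(1+s/C)^{-r/2}$. Hence $\Pr(u'Vu\le\eta)\le C\eta^{r/2}$.

If $\lambda_{\min}(V)\le\eta$ and $\|V\|\le1/\eta$, then some point $u$ of an $\eta^2$-net of the unit sphere has $u'Vu\le3\eta$. Thus, for $\eta<1$,

$$\Pr(\lambda_{\min}(V)\le\eta)\le\Pr(\|V\|>1/\eta)+C\eta^{r/2-2d}.$$

Since $r$ is arbitrary, (ii) follows.

Finally, direct calculation gives

$$\Lambda_n(h)=\mathrm{tr}\left\{Q^{-1}\left(HU'+SW-\tfrac12HVH'\right)\right\}-\tfrac n2\left(\ln\det Q+\mathrm{tr}\,Q^{-1}-k\right).$$

The eigenvalues of $Q$ stay in a compact subset of $(0,\infty)$. So the subtracted term lies between $|S|^2/C$ and $C|S|^2$, and it equals $|S|^2/2+o(1)$ for bounded $S$. Assumptions 1-3 follow, with

$$G_n=C(1+|U|+|W|),\qquad M_n=C(1+\|V\|+\|V^{-1}\|).$$

Formula (4) follows from $P=kd+k(k+1)/2$. ∎

### A.4 Proof of Lemma 2.3

Fix $\theta_n$, $\mathcal H$ and $\nu$ as in Assumption 4. Let $\mathcal Q$ be the Euclidean space of polynomials in $h$ of degree at most two. Regard $\xi_n(h)=h'\Delta_n-\frac12h'J_nh$ as a random element of $\mathcal Q$.

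For an input $u=(u_1,\dots,u_n)\in\mathbb R^{kn}$, let $x_t(u)$ be the state generated by $u$ at $\theta_n$. For $h=(H,S)$, define the $kn\times kn$ matrices

$$\mathcal Ku=\left(H\Gamma_n^{-1/2}x_t(u)\right)_{t\le n},\qquad\mathcal S=\sqrt{2/n}\,I_n\otimes S,\qquad\mathcal M(h)=I-(I-\mathcal K)'(I-\mathcal K)+\mathcal S .$$

Then $|\mathcal K|=|H|$, and $\xi_n(h)$ equals $\frac12\varepsilon'\mathcal M(h)\varepsilon$ plus a nonrandom polynomial.

**Step 1: inputs that return the state to zero.** Put $r_0=\dim\mathcal Q$ and $m=\lfloor n/(2r_0)\rfloor$. For $i\le r_0$, let $\mathcal I_i=\{(2i-1)m+1,\dots,2im\}$. Let $\mathcal E_i$ be the space of inputs $u$ supported in $\mathcal I_i$ with $x_{2im+1}(u)=0$, and let $\mathcal P_i$ be its orthogonal projector. The space $\mathcal E_i$ has codimension at most $d$ among inputs supported in $\mathcal I_i$. For $u\in\mathcal E_i$, the state vanishes outside $\mathcal I_i$.

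Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. Define $Y_i\in\mathcal Q$ by $Y_i(h)=\varepsilon'\mathcal M(h)\mathcal P_i\tilde\varepsilon$, and put $\mathcal C_n=EY_1Y_1'$. Let $\mathcal F_i$ be generated by both innovation sequences up to time $2im$.

The variable $Y_i$ depends only on the innovations in $\mathcal I_i$ and on the initial state $x=x_{(2i-1)m+1}(\varepsilon)$. Each linear functional of $Y_i$ has the form $f+x'g$. Here $f$ is bilinear in the block's $\varepsilon$ and $\tilde\varepsilon$, and $g$ is linear in the block's $\tilde\varepsilon$. The forms $f$ and $g$ are the same for every $i$. The conditional second moment of the functional given $\mathcal F_{i-1}$ is therefore

$$Ef^2+\mathrm{tr}\{E(xx'|\mathcal F_{i-1})\,Egg'\}.$$

Now $E(xx'|\mathcal F_{i-1})\succeq\Omega_m$, with equality when $i=1$. Also $Exx'\preceq C\Omega_m$ by Lemma 2.2(i). Hence

$$E(Y_iY_i'|\mathcal F_{i-1})\succeq\mathcal C_n,\qquad EY_iY_i'\preceq C\,\mathcal C_n.\tag{10}$$

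**Step 2: a Laplace transform vanishes.** For $\tau\in\mathbb R^{r_0}$, put

$$\varepsilon(\tau)=\varepsilon+\sum_i\left\{(\cos\tau_i-1)\mathcal P_i\varepsilon+\sin\tau_i\,\mathcal P_i\tilde\varepsilon\right\},$$

and let $\xi_n^\tau$ be $\xi_n$ computed from $\varepsilon(\tau)$. By rotation invariance, $\xi_n^\tau$ has the law of $\xi_n$, and $\partial\xi_n^\tau/\partial\tau_i$ has the law of $Y_i$. At $\tau=0$ this derivative equals $Y_i$.

The map $\tau\mapsto\xi_n^\tau$ is a trigonometric polynomial of bounded degree. Its coefficients are fixed linear combinations of finitely many of its values, so they have bounded moments of every order. Pass to a subsequence along which it converges in distribution to a random trigonometric polynomial $\xi^\tau$, and $\mathcal C_n\to\mathcal C$. Let $\mathcal V\subset\mathcal Q$ be the range of $\mathcal C$, and put $r=\dim\mathcal V$.

By the second inequality in (10), all derivatives of $\xi^\tau$ lie in $\mathcal V$ almost surely. So $\xi^\tau\in\xi^0+\mathcal V$ for all $\tau$.

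By the first inequality in (10), the squared distance from $Y_i$ to the span of $Y_1,\dots,Y_{i-1}$ has conditional mean at least the $i$th largest eigenvalue of $\mathcal C_n$. The Gram determinant of $Y_1,\dots,Y_r$ is the product of these squared distances. Its mean is thus bounded away from zero, and it is uniformly integrable. Set $\tau_i=0$ for $i>r$. It follows that, with positive probability, $(\tau_1,\dots,\tau_r)\mapsto\xi^\tau-\xi^0$ is a local diffeomorphism at zero from $\mathbb R^r$ to $\mathcal V$.

Each $\xi^\tau$ has the law of the polynomial $h'\Delta-\frac12h'Jh$. By Fubini's theorem there is a realization for which the map is a local diffeomorphism and

$$\int e^{\xi^0(h)+v(h)}\nu(dh)$$

converges absolutely and vanishes for almost every $v$ in a neighborhood of zero in $\mathcal V$. By convexity and continuity, the same holds for every $v$ in that neighborhood.

Let $v_1,\dots,v_r$ be a basis of $\mathcal V$. By uniqueness of Laplace transforms, the image of $e^{\xi^0}\nu$ under $h\mapsto(v_1(h),\dots,v_r(h))$ is zero. If $r=0$, this just says that its total mass is zero. It remains to prove that this continuous map is injective on $\mathcal H$, for then $\nu=0$.

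**Step 3: reduction to a spectral identity.** Suppose $h_1,h_2\in\mathcal H$ have the same image. Choose $\theta_{jn}\in\Theta_0$ with local coordinates $h_{jn}=(H_j,S_j)\to h_j$. Write $\mathcal K_j,\mathcal S_j,\mathcal M_j$ for the corresponding matrices, suppressing $n$. The functional $v\mapsto v(h_1)-v(h_2)$ lies in the kernel of $\mathcal C$. Therefore

$$|(\mathcal M_1-\mathcal M_2)\mathcal P_1|^2=E\{Y_1(h_{1n})-Y_1(h_{2n})\}^2\to0.\tag{11}$$

The matrix $I-\mathcal K_j$ is block lower triangular and Toeplitz, with symbol

$$\Phi_j(z)=I-zH_j\Gamma_n^{-1/2}(I-zF)^{-1}\Xi .$$

If $F_j$ is the companion matrix of $\theta_{jn}$, then $\det\Phi_j(z)=\det(I-zF_j)/\det(I-zF)$. Both parameters are nonexplosive, so $\Phi_j$ is analytic and invertible for $|z|<1$.

Put $L=\lfloor m/(3d)\rfloor$ and $a(z)=\det(I-z^LF^L)$. The coefficients of $a$ have absolute sum at most $2^d$. For $|z|\le1$,

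$$|a(z)|\ge(1-|z|^L)^d,\qquad|a(z)-1|\le(1+|z|^L)^d-1.\tag{12}$$

Moreover,

$$a(z)(I-zF)^{-1}=\Big(\sum_{i<L}z^iF^i\Big)\mathrm{adj}(I-z^LF^L)$$

is a polynomial of degree less than $dL$. So $\Psi_j=a\Phi_j$ is a polynomial of degree at most $dL$.

Let $w(z)$ be a $\mathbb C^k$-valued polynomial of degree less than $2dL$. Let $u$ be the input whose values, starting at time $m+1$, are the coefficients of $aw$. The generating functions of $u$ and of its state both have degree less than $m$. Hence $u$ lies in the complexification of $\mathcal E_1$, and $(I-\mathcal K_j)u$ has generating function $\Psi_jw$. Since $\|\mathcal S_j\|\to0$, (11) and Parseval's identity give, uniformly in $w$,

$$\left|\int_{|z|=1}w^*\mathcal Gw\,|dz|\right|\le o(1)\int_{|z|=1}|w|^2\,|dz|,\qquad\mathcal G:=\Psi_1^*\Psi_1-\Psi_2^*\Psi_2 .$$

Take $w$ to be a constant vector times $\sum_{l<M}(ze^{-\mathrm i\omega})^l$, with $M=dL$ or $M=2dL$. This shows that the Fejér means $\sigma_M\mathcal G$, whose multipliers are $(1-|l|/M)_+$, tend to zero uniformly in $\omega$. Because $\mathcal G$ has degree at most $dL$, we have $\mathcal G=2\sigma_{2dL}\mathcal G-\sigma_{dL}\mathcal G$. Thus

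$$\sup_{|z|=1}\|\Psi_1^*\Psi_1-\Psi_2^*\Psi_2\|\to0.\tag{13}$$

**Step 4: uniqueness of the outer factor.** The coefficients of $\Phi_j-I$ up to degree $dL$ have sum of squares

$$\mathrm{tr}\left(H_j\Gamma_n^{-1/2}\Omega_{dL}\Gamma_n^{-1/2}H_j'\right)\le|H_j|^2/(n-dL).$$

So the coefficients of the polynomial $\Psi_j-aI$ have sum of squares at most $C/n$.

Take any real sequence $\omega_n$ and put $g_{jn}(s)=\Psi_j(e^{\mathrm i\omega_n-s/n})$. By the Cauchy-Schwarz inequality, these entire functions are locally uniformly bounded, and are uniformly bounded on $\mathrm{Re}\,s\ge0$. For real $s>0$, (12) also gives

$$\|g_{jn}(s)-I\|\le C(1/n+1/s)^{1/2}+Ce^{-sL/n}.$$

Let $g_1,g_2$ be limits along a common subsequence. They are entire, are bounded on the closed right half-plane, and tend to $I$ as $s\to+\infty$. By Hurwitz's theorem, $\det g_j$ has no zeros in the open right half-plane. By (13), $g_1^*g_1=g_2^*g_2$ on the imaginary axis.

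Consider the canonical factorization of the bounded analytic function $\det g_j$ on the half-plane (Duren, 1970, Chapters 2 and 11). There is no Blaschke factor, because there are no zeros. There is no singular measure on the imaginary axis, because the function continues analytically across it. There is no factor $e^{-\alpha s}$ with $\alpha>0$, because the function tends to one as $s\to+\infty$. So $\det g_j$ is outer.

The entries of $g_1g_2^{-1}$ are thus bounded analytic functions divided by an outer function, and the matrix is unitary almost everywhere on the boundary. By Smirnov's maximum principle, such a quotient is bounded by the essential supremum of its boundary values. Hence $\|g_1g_2^{-1}\|\le1$ on the half-plane, and likewise $\|g_2g_1^{-1}\|\le1$. So $g_1g_2^{-1}$ is analytic and unitary throughout the half-plane, and is therefore constant. Letting $s\to+\infty$ gives $g_1=g_2$.

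Take $s=1$, use the lower bound in (12), and recall that $\omega_n$ was arbitrary. We obtain

$$\sup_{|z|=e^{-1/n}}\|\Phi_1(z)-\Phi_2(z)\|\to0 .$$

Conjugating $\mathcal D:=\mathcal K_1-\mathcal K_2$ by $\mathrm{diag}(e^{-t/n}I_k)_{t\le n}$ gives a Toeplitz matrix whose norm is at most this supremum. The conjugating matrix has condition number at most $e$. Hence $\|\mathcal D\|\to0$.

**Step 5: conclusion.** Put $\mathcal X=\mathcal D+\mathcal D'+\mathcal S_1-\mathcal S_2$. Then $\|\mathcal X\|\to0$ and

$$\mathcal M_1-\mathcal M_2=\mathcal X-\mathcal D'\mathcal K_1-\mathcal K_2'\mathcal D .$$

The last two terms tend to zero in Frobenius norm, so (11) gives $|\mathcal X\mathcal P_1|\to0$. The coordinate projector onto $\mathcal I_1$ differs from $\mathcal P_1$ by a projector of rank at most $d$. Hence the $\mathcal I_1\times\mathcal I_1$ submatrix of $\mathcal X$ tends to zero in Frobenius norm. Its squared norm is

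$$2\,\mathrm{tr}\left\{(H_1-H_2)\Gamma_n^{-1/2}\Gamma_m\Gamma_n^{-1/2}(H_1-H_2)'\right\}+2(m/n)|S_1-S_2|^2 .$$

By Lemma 2.2(i), this is at least $|h_{1n}-h_{2n}|^2/C$. Therefore $h_1=h_2$. ∎

### A.5 Proof of Theorem 2.3

**Part (a).** In (9), take $L=\lceil\ln(4d)/(1-\rho)\rceil=o(n)$. The factor in braces is then at most $e^{1/4}-1<1/2$, so $\sum_is_i\le2d\max_{i<d}s_i$.

The covariance matrix of $(v'x_t)_{t\le n}$ has operator norm at most

$$\Big(\sum_j|\psi_j|\Big)^2\le4d^2L\,v'\Omega_{dL}v ,$$

and trace at least $(n-dL)\,v'\Omega_{dL}v$. For a unit vector $u$ and $v=\Gamma_n^{-1/2}u$, the variance of $u'Vu$ is at most twice the ratio of this norm to this trace. The ratio is $O(L/n)$, so $V\to I$ in probability. Lemma 2.2 and (4) give $\beta_n=2E|U|^2-2kd+o(1)=o(1)$.

**Part (b).** Lemmas 2.2 and 2.3 allow us to apply Theorem 2.2. Let $\tilde\phi_n$ be the resulting correction with bound $\min(K_n,\ln n)$. Put

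$$\chi_n(r)=\min\{1,(2-(1-r)\ln n)_+\},\qquad\phi_n=\tilde\phi_n\,\chi_n(\rho(\bar\theta_n)).$$

By Lemma 2.1, $E_\theta|\bar\theta_n-\theta|\le Cn^{-1/2}$ uniformly on $\Theta_0$. On bounded sets of $d\times d$ matrices, the spectral radius is Hölder continuous with exponent $1/d$. Hence, uniformly on $\Theta_0$,

$$E_\theta\phi_n=\chi_n(\rho(\theta))E_\theta\tilde\phi_n+O\left((\ln n)^2n^{-1/(2d)}\right)=\chi_n(\rho(\theta))\,b_n(\theta)+o(1).$$

Wherever $\chi_n(\rho(\theta))<1$ we have $1-\rho(\theta)>1/\ln n$, and there $b_n\to0$ uniformly by part (a). This proves (2). If $\rho(\theta)<1$ is fixed, then $\chi_n(\rho(\bar\theta_n))=0$ with probability tending to one.

**Part (c).** We construct a path through a unit root, continue a bounded correction analytically along it, and show that the bias on the explosive side is too large.

*Step 1: the path.* Companion matrices with distinct eigenvalues are dense. Replacing $A_j$ by $r^jA_j$ multiplies all eigenvalues by $r$. So the given neighborhood contains an interior point $(B,\Sigma)$ with $\rho=1$ and simple eigenvalues.

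Choose an eigenvalue $\lambda$ with $|\lambda|=1$, and eigenvectors with $Fw=\lambda w$, $v^*F=\lambda v^*$ and $v^*w=1$. Let $\Pi$ be the real spectral projector for $\{\lambda,\bar\lambda\}$. For real $c$, put

$$\dot B=(A_1,2A_2,\dots,qA_q)\Pi,\qquad\theta_n(c)=(B+c\dot B/n,\ \Sigma).$$

The perturbation vanishes on $\ker\Pi$, so the other eigenvalues do not move. It acts on $w$ as the derivative of the rescaling above does. First-order perturbation theory therefore gives $\dot Bw\ne0$ and

$$\lambda_n(c)=\lambda(1+c/n)+O(n^{-2}),\qquad w_n(c)=w+O(n^{-1}),\qquad v_n(c)=v+O(n^{-1}),$$

uniformly for bounded $c$. In particular, $\theta_n(c)\in\Theta_0$ for $c\in[-2,-1]$ and large $n$. The bounds of Lemma 2.2 hold for $c$ in any bounded interval.

The left eigenvector $v_n(c)$ annihilates $\ker\Pi$. Hence $|\dot Bx|\le C|v_n(c)^*x|$ for real $x$. The log-likelihood is quadratic in $c$, with second derivative $-T_n$, where

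$$T_n=n^{-2}\sum_t|\Sigma^{-1/2}\dot Bx_t|^2\le Cn^{-2}\sum_t|z_t|^2,\qquad z_t=v_n(c)^*x_t.\tag{14}$$

Under $\theta_n(c)$ we have $z_{t+1}=\lambda_n(c)z_t+\eta_t$, with $\eta_t=v_n(c)^*\Xi\varepsilon_t$. So $E_cT_n=O(1)$ for bounded $c$. Write $\beta_n(c)$ for the right side of (4) at $\theta_n(c)$.

*Step 2: analytic continuation.* Fix a real $c_0$, and compute $U,V,\Gamma_n$ at $\theta_n(c_0)$. Put $H_n=\Sigma^{-1/2}\dot B\Gamma_n^{1/2}/n$, so that $|H_n|^2=E_{c_0}T_n=O(1)$. For any statistic $f$,

$$E_cf=E_{c_0}\left[f\exp\left\{(c-c_0)\,\mathrm{tr}(H_nU')-\tfrac12(c-c_0)^2\,\mathrm{tr}(H_nVH_n')\right\}\right].$$

Apply the exponential moment bound stated in A.3. If $E_{c_0}f^2$ is bounded in $n$, the right side is holomorphic and bounded on a complex disc around $c_0$. The radius and the bound are uniform in $n$ and in bounded $c_0$.

Let $\hat B$ be the least squares estimator, so that $UV^{-1}=\Sigma^{-1/2}(\hat B-B-c_0\dot B/n)\Gamma_n^{1/2}$. Formula (4) at $\theta_n(c)$ can be written as

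$$\beta_n(c)+2kd=E_c\,\mathrm{tr}\left\{\left(UV^{-1}-(c-c_0)H_n\right)(V+E_cV)\left(UV^{-1}-(c-c_0)H_n\right)'\right\}.$$

By Lemma 2.2(ii), $\beta_n$ has a uniformly bounded holomorphic extension to the same discs.

Suppose $\epsilon_n(K)\to0$ along a subsequence, with minimizers $\phi_n$. By Theorem 2.1, $E_c\phi_n-\beta_n(c)\to0$ on $[-2,-1]$. By Vitali's theorem, this convergence holds uniformly on every bounded real interval. Along the subsequence, therefore,

$$\limsup_n\sup_{|c|\le\bar c}\beta_n(c)\le K\qquad\text{for every }\bar c.\tag{15}$$

*Step 3: the bias on the explosive side.* Fix $c_0\ge2$, put $\iota=e^{2c_0}/c_0^2$, and let $c\in[c_0,c_0+1]$. All matrices are now computed at $\theta_n(c)$. The constants $C$ do not depend on $c_0$, and $n$ is large given $c_0$.

Since $\Omega_q\succeq I/C$, we can write $w_n(c)=\sum_{i<q}F^i\Xi a_i$ with bounded $a_i$. For every $u\in\mathbb C^d$ it follows that

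$$|\lambda_n(c)|^{2j}|u^*w_n(c)|^2\le C\sum_{i<q}|u^*F^{j+i}\Xi|^2 .$$

Multiply by $(n-q-j)_+$ and sum over $j\ge0$. This gives $n^2\iota\,|u^*w_n(c)|^2\le Cu^*\Gamma_nu$. Since $w_n(c)-w=O(n^{-1})$ and $\Gamma_n\succeq nI/C$, we obtain

$$w^*\Gamma_n^{-1}w\le C/(n^2\iota).$$

The estimator $\hat c=n\,\mathrm{Re}\{(\dot Bw)^*(\hat B-B)w\}/|\dot Bw|^2$ therefore satisfies

$$\iota\,E_c(\hat c-c)^2\le C\,E_c|UV^{-1}|^2\le C\{\beta_n(c)+2kd\}.\tag{16}$$

Next, write

$$z_t=\lambda_n(c)^{t-1}\sum_{s=1}^n\lambda_n(c)^{-s}\eta_s-\sum_{s=t}^n\lambda_n(c)^{t-1-s}\eta_s .$$

Each of the two sums has second moment at most $Cn/c$. By (14),

$$T_n\le C(\iota|Z|^2+\Upsilon_1),$$

where $Z$ is a centered Gaussian vector in $\mathbb R^2$ with $E_c|Z|^2\le1$, and $\Upsilon_1\ge0$ has $E_c\Upsilon_1\le1$.

We now use a conditional form of the van Trees inequality (compare Gill and Levit, 1995). Give $c$ the prior density $\gamma(c)=2\sin^2\{\pi(c-c_0)\}$ on $[c_0,c_0+1]$. The posterior density and its derivative vanish at both endpoints. Integration by parts and the Cauchy-Schwarz inequality give

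$$\mathrm{Var}(c|\mathbf y)\ge\frac1{T_n+\Upsilon_2},\qquad\Upsilon_2=E\{-(\ln\gamma)''(c)\mid\mathbf y\}\ge0,\qquad E\Upsilon_2=4\pi^2 .$$

The variable $|Z|^2$ is stochastically smaller than a $\chi_2^2$ variable. Splitting on the event $\{\Upsilon_1+\Upsilon_2\le\iota^{1/2}\}$ and using Markov's inequality, we get

$$\iota\int E_c(\hat c-c)^2\gamma(c)\,dc\ \ge\ \frac1C\,E\frac1{|Z|^2+(\Upsilon_1+\Upsilon_2)/\iota}\ \ge\ \frac1C\left\{E\frac1{\chi_2^2+\iota^{-1/2}}-1-4\pi^2\right\}.$$

The right side tends to infinity as $c_0\to\infty$, because $E(1/\chi_2^2)=\infty$. By (16), this contradicts (15).

Hence $\liminf_n\epsilon_n(K)>0$ for every $K$. The case $K=0$ is DIC itself. If $K_n$ has a bounded subsequence, (2) fails along it. If $K_n\to\infty$, part (b) applies. ∎
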